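\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\Diag}{\mathrm{Diag}}

\title{A Short Proof of the Hessian Bound\\ for Barrier Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for imitation learning improve when the expert has a Lipschitz Jacobian, and Pfrommer et al.\ showed that a log-barrier gives linear model predictive control (MPC) this property. Their bound on the Hessian of the barrier solution, however, rests on expansions of determinants and adjugates and on several results about self-concordant barriers. We give a short, self-contained proof of that bound in the same setting: a strictly convex quadratic cost, and a bounded polytope of feasible inputs that contains a ball and has unit-norm constraint rows. The proof uses neither determinants nor self-concordance. Its key step is that the first and second derivatives solve the same penalized least-squares problem with different data, and that the effect of each penalty lies between deleting a constraint and enforcing it exactly. For a small barrier weight $\eta$, we obtain a bound of order $1/\eta$ in place of the original $1/\eta^2$, and an example shows that this order is attained.
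\end{abstract}

\section{Introduction}
A controller learned from demonstrations makes small errors, and in closed loop these can carry the system away from the training data. Stability and smoothness of the expert keep such errors under control \cite{tasil,tu}. Linear MPC is a natural expert, but its control law is piecewise affine \cite{bemporad}, so its Jacobian jumps. Barrier MPC \cite{wills} removes the jumps by moving the constraints into the cost through a log-barrier of weight $\eta$.

In this paper we revisit the main result of Pfrommer, Padmanabhan, Ahn, Umenberger, Marcucci, Mhammedi, and Jadbabaie \cite[Theorem~4.7]{source}, an explicit bound on the Hessian of the barrier solution with respect to the state. It applies to a strictly convex quadratic cost, at states where the polytope of feasible inputs is bounded and contains a ball, with constraint rows of unit norm. The same authors later sharpened the dependence on $\eta$ \cite{followup}. Both papers write the Jacobian as a convex combination of explicit MPC gains, and both keep the solution away from the boundary by a reduction to an optimality-gap bound of Zong, Lee, and Yue \cite{zong}.

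We prove the theorem from two elementary lemmas (cf.\ Section~\ref{sec:proof}). The first places a penalized least-squares solution in the convex hull of the equality-constrained ones, by treating one penalty at a time. It is applied once to the Jacobian and once to the Hessian. The second bounds the constraint residuals by taking one inner product with the optimality condition. The resulting estimate is stronger than that of \cite{source}, and a few more lines recover the small-$\eta$ rate of \cite{followup}.

Both lemmas have precedents. The convex-hull property of weighted least squares goes back to Dikin (see \cite{vanderbei}) and to Ben-Tal and Teboulle \cite{bental}, and related bounds for quadratic programs appear in \cite{forsgren}. The form we need is essentially \cite[Lemma~4.5]{source}. This property is usually derived from determinant expansions. Our induction uses instead the observation, familiar from recursive least squares, that changing one weight moves the solution along a line. The second lemma is the classical Slater-point bound on Lagrange multipliers. Hinder and Ye use such a bound for log-barriers \cite[Lemma~15]{hinder}, and a residual bound linear in $\eta$ also appears in \cite[Theorem~4.1]{jiang}. Our contribution is the short route to the Hessian bound, and none of these results is assumed along the way.

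\section{Problem Setup and Background}
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, $\|v\|_H^2:=v^\top Hv$, and $[m]:=\{1,\dots,m\}$. We write $\partial_y$ for the derivative with respect to the state in direction $y$. The norm of a Hessian is
\[
\Big\|\frac{\partial^2u}{\partial x^2}\Big\|:=\max_{\|y\|=\|z\|=1}\|\partial_z\partial_yu\|.
\]

Consider linear dynamics with a positive definite quadratic cost and polytopic constraints. Once the predicted states are eliminated, MPC at the state $x$ chooses its input sequence $u\in\R^n$ by solving
\begin{equation}\label{eq:mpc}
\begin{array}{ll}
\text{minimize}_u & V(x,u):=\tfrac12u^\top Hu-x^\top Fu\\[2pt]
\text{subject to} & \phi(x,u):=w+Px-Gu\ge0,
\end{array}
\end{equation}
where $H\succ0$ and $G$ has rows $g_1^\top,\dots,g_m^\top$. The entries $\phi_i$ are the \emph{residuals}. We use nothing else about the structure of the matrices. We work at a fixed state $x_0$, under the assumption made in \cite[Section~2.1]{source}.

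\begin{assumption}\label{ass}
The polytope $\cK:=\{u:\phi(x_0,u)\ge0\}$ contains a ball of radius $r>0$, with center $c$, and lies in the ball of radius $R$ about the origin. The function $V(x_0,\cdot)$ is $L_V$-Lipschitz on $\cK$.
\end{assumption}

A constraint with $g_i=0$ does not involve $u$. Deleting it does not affect the minimizers and increases none of our upper bounds, so we take $\gamma:=\min_i\|g_i\|>0$. Since $c+rg_i/\|g_i\|\in\cK$, we have
\begin{equation}\label{eq:center}
\phi_i(x_0,c)\ge r\|g_i\|\ge\gamma r\qquad\text{for all }i\in[m].
\end{equation}

\subsection{Explicit Gains}
Let $S$ be the family of sets $\sigma\subseteq[m]$, the empty set included, for which $\{g_i\}_{i\in\sigma}$ is linearly independent. Equivalently, the principal submatrix of $GH^{-1}G^\top$ indexed by $\sigma$ is invertible. Let $(GH^{-1}G^\top)^{-1}_\sigma$ be its inverse, padded with zeros to size $m\times m$, and set
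\[
E_\sigma:=H^{-1}G^\top(GH^{-1}G^\top)^{-1}_\sigma,\qquad
K_\sigma:=H^{-1}F^\top+E_\sigma(P-GH^{-1}F^\top).
\]
The matrices $K_\sigma$ are the gains of explicit MPC \cite{bemporad}. The constants in the Hessian bound of \cite{source} are
\[
L:=\max_{\sigma\in S}\|K_\sigma\|,\qquad C:=2\max_{\sigma\in S}\|E_\sigma\|.
\]
Both arise from one equality-constrained problem. Given $f\in\R^n$, $p\in\R^m$, and $\sigma\in S$, the minimizer of $\frac12v^\top Hv-f^\top v$ subject to $g_i^\top v=p_i$ for $i\in\sigma$ is
\[
v_\sigma(f,p):=H^{-1}f+E_\sigma(p-GH^{-1}f).
\]
Indeed, this point satisfies the constraints, and $Hv_\sigma-f$ lies in the span of $\{g_i\}_{i\in\sigma}$. In particular,
\begin{equation}\label{eq:two}
v_\sigma(F^\top y,Py)=K_\sigma y,\qquad v_\sigma(0,p)=E_\sigma p.
\end{equation}

\section{Motivating the Hessian Bound: Imitation of Smooth Experts}
In the framework of \cite{tasil}, a smooth learned policy tracks a smooth, locally incrementally stable expert once it matches the expert's values and Jacobians closely enough along expert trajectories. The accuracy required of the values becomes stricter as the Lipschitz constant of the Jacobian grows. An MPC policy is the first block of the optimal input sequence, so a bound on the Hessian of that sequence controls this constant. Stability is a separate hypothesis, which we do not study.

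\subsection{The Determinantal Proof}
For comparison, we recall how \cite{source} bounds the Hessian. The Jacobian is first rewritten by the Woodbury identity in terms of $(GH^{-1}G^\top+\Lambda)^{-1}$, with $\Lambda$ diagonal (Lemma~4.4 there). This inverse is expanded over all principal submatrices, using formulas for determinants and adjugates (Lemmas~A.3 and~A.5), and the singular terms are shown to drop out (Lemma~4.5). The inverse is then differentiated and the resulting matrix product is estimated. Finally, to bound a residual, the cost is linearized and absorbed into a new self-concordant barrier. The parameter of that barrier is estimated using \cite{ghadiri}, and \cite{zong} is applied to it (Theorem~A.7).

In the next section, Lemma~\ref{lem:hull} replaces the matrix expansions and Lemma~\ref{lem:res} replaces the last step.

\section{Our Approach: One Linear System for Both Derivatives}\label{sec:proof}
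We begin with the problem whose solution is to be differentiated.

\begin{problem}[Barrier MPC]\label{prob}
Given $\eta>0$ and a fixed vector $d\in\R^n$, let $u_\eta(x)$ be the minimizer over $\{u:\phi(x,u)>0\}$ of
\[
V(x,u)-\eta\sum_{i=1}^m\log\phi_i(x,u)+\eta\,d^\top u.
\]
\end{problem}

In \cite{source}, $d$ is chosen so that $u_\eta(0)=0$. Our argument allows any $d$, and we put $\mu:=m+2R\|d\|$.

By \eqref{eq:center}, the domain is nonempty for $x$ near $x_0$. The objective is strongly convex and tends to infinity at the boundary, so $u=u_\eta(x)$ is the unique point of the domain with
\begin{equation}\label{eq:opt}
Hu-F^\top x+\eta d+\eta\sum_{i=1}^m\frac{g_i}{\phi_i(x,u)}=0.
\end{equation}
The derivative of the left side in $u$ is $H+G^\top WG\succ0$, where $W:=\Diag(\eta/\phi_i^2)$. By the implicit function theorem, $u_\eta$ is smooth near $x_0$, and its derivatives solve linear systems with this matrix. The following lemma controls such systems uniformly in $W$.

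\begin{lemma}\label{lem:hull}
Let $W=\Diag(\omega_1,\dots,\omega_m)$ with all $\omega_i>0$. For any $f\in\R^n$ and $p\in\R^m$, the solution $v$ of
\[
(H+G^\top WG)\,v=f+G^\top Wp
\]
lies in the convex hull of $\{v_\sigma(f,p):\sigma\in S\}$.
\end{lemma}

\begin{proof}
For $\sigma\in S$ and $I\subseteq[m]\setminus\sigma$, let $v(I,\sigma)$ minimize
\[
q_I(v):=\tfrac12v^\top Hv-f^\top v+\tfrac12\sum_{j\in I}\omega_j(g_j^\top v-p_j)^2
\]
over the affine space $\cA_\sigma:=\{v:g_j^\top v=p_j\text{ for }j\in\sigma\}$. The solution in the statement is $v([m],\emptyset)$, and $v(\emptyset,\sigma)=v_\sigma(f,p)$. We show by induction on $|I|$ that every $v(I,\sigma)$ lies in the convex hull. Pick $i\in I$ and let $J:=I\setminus\{i\}$.

If $g_i$ is in the span of $\{g_j\}_{j\in\sigma}$, the $i$th penalty is constant on $\cA_\sigma$, so $v(I,\sigma)=v(J,\sigma)$.

Otherwise $\sigma\cup\{i\}\in S$, and $g_i^\top v$ is not constant on $\cA_\sigma$. Choose affine coordinates $\xi$ on $\cA_\sigma$ in which $q_J=\|\xi\|^2+\text{const}$. Rotate them so that the $i$th penalty reads $\alpha(\xi_1-\beta)^2$ with $\alpha>0$. In these coordinates,
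\[
v(J,\sigma)=0,\qquad v(I,\sigma)=\frac{\alpha}{1+\alpha}\,\beta e_1,\qquad v(J,\sigma\cup\{i\})=\beta e_1.
\]
The second point lies on the segment joining the other two, which completes the induction.
\end{proof}

A first differentiation of \eqref{eq:opt} now gives the Jacobian bound of \cite[Corollary~4.6]{source}.

\begin{corollary}\label{cor:jac}
Under Assumption~\ref{ass}, $\|\partial_yu_\eta(x_0)\|\le L$ for every unit vector $y$.
\end{corollary}

\begin{proof}
Write $u=u_\eta(x)$ and $\phi=\phi(x,u_\eta(x))$. Differentiating \eqref{eq:opt} along $y$ gives
\begin{equation}\label{eq:first}
H\,\partial_yu-F^\top y-\eta\sum_{i=1}^m\frac{\partial_y\phi_i}{\phi_i^2}\,g_i=0,
\qquad \partial_y\phi=Py-G\,\partial_yu.
\end{equation}
That is, $(H+G^\top WG)\,\partial_yu=F^\top y+G^\top WPy$. By Lemma~\ref{lem:hull} and \eqref{eq:two}, $\partial_yu$ is a convex combination of the vectors $K_\sigma y$.
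\end{proof}

The Hessian will also involve the smallest residual, $\res:=\min_i\phi_i(x_0,u_\eta(x_0))$, which we bound next.

\begin{lemma}\label{lem:res}
Under Assumption~\ref{ass}, $\displaystyle\res\ge\frac{\gamma r\eta}{\mu\eta+2RL_V}$.
\end{lemma}

\begin{proof}
Suppress $x_0$ and write $u=u_\eta(x_0)$. For $v\in\cK$ we have $\phi_i(v)=\phi_i(u)-g_i^\top(v-u)$ and $\|v-u\|\le2R$. The inner product of \eqref{eq:opt} with $v-u$ therefore gives
\begin{equation}\label{eq:slater}
\eta\sum_{i=1}^m\frac{\phi_i(v)}{\phi_i(u)}
=\eta m+(\nabla V(u)+\eta d)^\top(v-u)
\le\mu\eta+\nabla V(u)^\top(v-u).
\end{equation}
Take $v=c$. By \eqref{eq:center}, the left side is at least $\eta\gamma r/\res$. By convexity, $\nabla V(u)^\top(c-u)\le V(c)-V(u)\le2RL_V$.
\end{proof}

A second differentiation proves the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every $\eta>0$ the solution of Problem~\ref{prob} satisfies
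\begin{equation}\label{eq:main}
\Big\|\frac{\partial^2u_\eta}{\partial x^2}(x_0)\Big\|\le\frac{C}{\res}\,(\|P\|+\|G\|L)^2,
\qquad\text{where}\quad \res\ge\frac{\gamma r\eta}{\mu\eta+2RL_V}.
\end{equation}
In particular, if the rows of $G$ have unit norm and $\nu:=20(m+R^2\|d\|^2)$, then
\begin{equation}\label{eq:source}
\res\ge\frac{r\eta^2}{\nu\eta^2+R^2L_V^2}
\ge\min\Big\{\frac\eta2,\ \frac{r\eta^2}{150\,(\nu\eta^2+R^2(L_V^2+1))}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $y,z$ be unit vectors. Differentiating \eqref{eq:first} along $z$, and using $\partial_z\partial_y\phi=-G\,\partial_z\partial_yu$, gives
\begin{equation}\label{eq:second}
(H+G^\top WG)\,\partial_z\partial_yu=G^\top Wp,\qquad
p_i:=-\frac{2\,\partial_y\phi_i\,\partial_z\phi_i}{\phi_i}.
\end{equation}
By Lemma~\ref{lem:hull} with $f=0$ and by \eqref{eq:two}, $\partial_z\partial_yu$ is a convex combination of the vectors $E_\sigma p$. Hence
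\[
\|\partial_z\partial_yu\|\le\frac C2\,\|p\|
\le\frac{C}{\res}\,\|\partial_y\phi\|\,\|\partial_z\phi\|
\le\frac{C}{\res}\,(\|P\|+\|G\|L)^2,
\]
where the last step uses \eqref{eq:first} and Corollary~\ref{cor:jac}. With Lemma~\ref{lem:res}, this proves \eqref{eq:main}. For \eqref{eq:source}, set $\gamma=1$ and apply $2t\le1+t^2$ twice:
\[
m+2R\|d\|+\frac{2RL_V}{\eta}
\le m+2+R^2\|d\|^2+\frac{R^2L_V^2}{\eta^2}
\le\nu+\frac{R^2L_V^2}{\eta^2}.\qedhere
\]
\end{proof}

The Hessian bound in \eqref{eq:main}, together with the last expression in \eqref{eq:source}, is Theorem~4.7 of \cite{source}. There the unit-norm condition is stated in Theorem~A.7, which supplies the residual bound. Some such condition is necessary. Multiplying $G$, $w$, and $P$ by $s>0$ leaves $u_\eta$ and the bounds in \eqref{eq:source} unchanged, but multiplies $C(\|P\|+\|G\|L)^2$ by $s$. The factor $\gamma$ in \eqref{eq:main} accounts for this scaling.

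This completes the proof of the theorem. We add that \eqref{eq:slater} also yields the $O(\sqrt\eta)$ error bound of \cite[Theorem~4.3]{source} and the refined rate of \cite[Theorem~4.8]{followup}.

\begin{corollary}\label{cor:refined}
Under Assumption~\ref{ass}, let $u^\star$ solve \eqref{eq:mpc} at $x_0$, let $\bar u:=H^{-1}F^\top x_0$ be the unconstrained minimizer, and let $D:=\|u^\star-\bar u\|_H$. Then
\[
\|u_\eta(x_0)-u^\star\|_H\le\sqrt{\mu\eta}
\qquad\text{and}\qquad
\frac{\gamma r}{\res}\le\mu+\frac{2R\sqrt{\mu\|H\|}}{\sqrt{\eta+D^2}-D}.
\]
Thus for $\eta\le1$ the Hessian at $x_0$ has norm $O\big(1/(\sqrt{\eta+D^2}-D)\big)$, with a constant independent of $\eta$.
\end{corollary}

\begin{proof}
Write $u=u_\eta(x_0)$. Optimality of $u^\star$ gives $\nabla V(u^\star)^\top(u-u^\star)\ge0$. The left side of \eqref{eq:slater} is nonnegative at $v=u^\star$, so
\[
\|u-u^\star\|_H^2\le\nabla V(u)^\top(u-u^\star)\le\mu\eta.
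\]
Since $\nabla V(u)=H(u-\bar u)$, the Cauchy--Schwarz inequality then gives
\[
\nabla V(u)^\top(c-u)\le(D+\sqrt{\mu\eta})\cdot2R\sqrt{\|H\|}.
\]
Insert this in \eqref{eq:slater} at $v=c$, and use
$D+\sqrt{\mu\eta}\le\sqrt\mu\,(D+\sqrt{\eta+D^2})=\sqrt\mu\,\eta/(\sqrt{\eta+D^2}-D)$.
The last claim follows from \eqref{eq:main}, because $\sqrt{\eta+D^2}-D\le1$ when $\eta\le1$.
\end{proof}

\section{Example}
We show that the order $1/\eta$ in Theorem~\ref{thm:main} cannot be improved over all problems of the form \eqref{eq:mpc}. Let $u\in\R$, $x=(a,b)$, and $V=\frac12u^2-bu$. Impose $|u|\le1$ and $|u-a|\le1$, and take $d=0$. At $x_0=(0,2)$, Assumption~\ref{ass} holds with $r=R=1$ and $L_V=3$.

The four residuals at $x_0$ are $s,s,t,t$, where $s=1-u_\eta$ and $t=1+u_\eta$. Condition \eqref{eq:opt} reads $2\eta/s=1+s+2\eta/t$. This forces $s\le2\eta$, and hence $t\to2$ and $s\sim2\eta$ as $\eta\to0$. With $\kappa:=\eta(s^{-2}+t^{-2})$, equation \eqref{eq:first} gives $\theta:=\partial u_\eta/\partial a=\kappa/(1+2\kappa)\to\frac12$. Equation \eqref{eq:second} then gives
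\[
\frac{\partial^2u_\eta}{\partial a^2}
=-\frac{2\eta\,(s^{-3}-t^{-3})\,\big(\theta^2+(1-\theta)^2\big)}{1+2\kappa}
\sim-\frac1{2s}\sim-\frac1{4\eta}.
\]

\begin{thebibliography}{99}
\bibitem{tasil} D. Pfrommer, T. Zhang, S. Tu, and N. Matni. TaSIL: Taylor series imitation learning. \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem{tu} S. Tu, A. Robey, T. Zhang, and N. Matni. On the sample complexity of stability constrained imitation learning. \emph{Learning for Dynamics and Control}, 2022.

\bibitem{bemporad} A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. \emph{Automatica} 38, 2002.

\bibitem{wills} A. G. Wills and W. P. Heath. Barrier function based model predictive control. \emph{Automatica} 40, 2004.

\bibitem{source} D. Pfrommer, S. Padmanabhan, K. Ahn, J. Umenberger, T. Marcucci, Z. Mhammedi, and A. Jadbabaie. On the sample complexity of imitation learning for smoothed model predictive control. arXiv:2306.01914, 2023. Numbering follows the September 2024 version.

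\bibitem{followup} D. Pfrommer, S. Padmanabhan, K. Ahn, J. Umenberger, T. Marcucci, Z. Mhammedi, and A. Jadbabaie. Improved sample complexity of imitation learning for barrier model predictive control. arXiv:2410.00859, 2024.

\bibitem{zong} M. Zong, Y. T. Lee, and M.-C. Yue. Short-step methods are not strongly polynomial-time. \emph{Mathematical Programming}, 2023.

\bibitem{vanderbei} R. J. Vanderbei and J. C. Lagarias. I. I. Dikin's convergence result for the affine-scaling algorithm. \emph{Contemporary Mathematics} 114, 1990.

\bibitem{bental} A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. \emph{Linear Algebra and its Applications} 139, 1990.

\bibitem{forsgren} A. Forsgren and G. Sporre. On weighted linear least-squares problems related to interior methods for convex quadratic programming. \emph{SIAM Journal on Matrix Analysis and Applications} 23, 2001.

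\bibitem{hinder} O. Hinder and Y. Ye. Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. arXiv:1807.00404, 2018.

\bibitem{jiang} X. Jiang, J. Li, M. Hong, and S. Zhang. A barrier function approach for bilevel optimization with coupled lower-level constraints: formulation, approximation and algorithms. arXiv:2410.10670, 2024.

\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. \emph{ACM Symposium on Theory of Computing}, 2024.

\bibitem{nn} Y. Nesterov and A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\end{thebibliography}

\appendix
\section{Residuals for General Barriers}
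Nothing in this appendix is needed for Theorem~\ref{thm:main}. The auxiliary residual bound of \cite[Theorem~A.7]{source} is stated for every self-concordant barrier, and we show that it too has a short proof. We adapt the standard argument that a convex body lies in a dilate of the Dikin ellipsoid at its analytic center \cite{nn,nesterov}, using the following textbook properties.

\begin{fact}[{\cite{nn}; \cite[Chapter~4]{nesterov}}]\label{fact:sc}
Let $\psi$ be a $\nu$-self-concordant barrier on the interior of a convex body $\cK$, and write $\|h\|_u^2:=h^\top\nabla^2\psi(u)h$. Then $\nu\ge1$, and for all interior points $u,z$ and all $v\in\cK$:
\begin{enumerate}
\item[(i)] $u+h\in\cK$ whenever $\|h\|_u<1$;
\item[(ii)] $(\nabla\psi(z)-\nabla\psi(u))^\top(z-u)\ge\|z-u\|_u^2/(1+\|z-u\|_u)$;
\item[(iii)] $\nabla\psi(z)^\top(v-z)\le\nu$.
\end{enumerate}
\end{fact}

\begin{theorem}\label{thm:general}
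Let $\cK$ be a convex body that contains a ball of radius $r$ and lies in a ball of radius $R$. Let $\psi$ be a $\nu$-self-concordant barrier for $\cK$, let $q$ be convex and $L_q$-Lipschitz on $\cK$, and let $u$ minimize $q+\eta\psi$, where $\eta>0$. Then
\[
\operatorname{dist}(u,\partial\cK)\ge\frac{r\eta}{2(\nu+1)\eta+2RL_q}\ge\frac{r\eta^2}{5\nu\eta^2+R^2L_q^2}.
\]
\end{theorem}

\begin{proof}
For $v\in\cK$, let $z:=(u+v)/2$ and $a:=\|z-u\|_u$. Optimality of $u$ gives
\[
-\eta\nabla\psi(u)^\top(z-u)\le q(z)-q(u)\le RL_q.
\]
Since $z-u=v-z$, parts (ii) and (iii) of Fact~\ref{fact:sc} yield $a-1\le a^2/(1+a)\le\nu+RL_q/\eta$. Hence every $v\in\cK$ satisfies
\[
\|v-u\|_u\le\rho:=2(\nu+1+RL_q/\eta).
\]
Apply this to $v=c\pm h$, where $c$ is the center of the inner ball and $\|h\|\le r$. The triangle inequality gives $\|h\|_u\le\rho$. By part (i), $\cK$ then contains the open ball of radius $r/\rho$ about $u$, which is the first inequality. The second follows from $2RL_q/\eta\le1+R^2L_q^2/\eta^2$ and $\nu\ge1$.
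\end{proof}

For a polytope with unit-norm rows, every residual at $u$ is at least $\operatorname{dist}(u,\partial\cK)$. Theorem~\ref{thm:general} therefore implies the lower bound $\min\{\eta/2,\ r\eta^2/(150(\nu\eta^2+R^2(L_q^2+1)))\}$ of \cite[Theorem~A.7]{source}.

\end{document}
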